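\documentclass{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ident}{\mathbf{I}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A discrete-time queuing system with many batched on/off sources:
a finite exact solution and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete-time queue serves one unit of work per slot and is fed by $K$
independent heterogeneous on/off sources with total load below one. Off
periods are geometric, on periods are arbitrary, and every on slot brings
at least one unit of work. A finite exact formula is found for each queue
length probability. For finite Markov sources with rational parameters it
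gives the first $q$ probabilities, and the loss from a buffer of size $q$,
exactly and in time polynomial in $q$ and the input length, although the
joint chain has exponentially many states. If on slots may be empty, then
finding a prescribed number of digits of the mean queue length, or of the
probability of an empty queue, is \#P-hard even for two-state sources.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper finds the equilibrium queue length distribution of a
discrete-time multiplexer. The server completes one unit of work per slot.
Its input has mean rate $\rho<1$ and is built as follows.
\begin{itemize}
\item There are $K$ independent sources, which may all be different.
\item Each source has geometric {\em off\/} periods, in which it is silent.
\item Each slot of an {\em on\/} period brings a positive integer amount
of work.
\item Successive {\em on\/} periods of a source are iid and independent of
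the {\em off\/} periods. Within one period, the length and the batches may
have any joint law with finite mean total work.
\end{itemize}

Clegg \cite{clegg} solved the case $K=1$ with iid batches. He found the
generating function of the queue length, and from it the mean and a finite
recursion for the probabilities. For general $K$ the mean is known in
closed form \cite{dupuis,takine03}. The exact expressions available for the
distribution, however, are infinite series or involve a state space whose
size is exponential in $K$.

Here both obstacles are removed. Theorem \ref{thm:main} extends Clegg's
generating function to every system of the above kind, in a form to which
only $K+q+1$ terms contribute when the probability of a queue of at most
$q$ is wanted. For sources of Clegg's type with {\em on\/} periods of at
most $n$ slots, the first $q$ probabilities cost $Kq(n+q)$ arithmetic
operations, up to logarithmic factors. This is linear in the number of
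sources and independent of the load. For finite Markov sources with
rational parameters, the exact probabilities are found in a polynomial
number of bit operations. It is also shown that the assumptions matter.
Allowing empty {\em on\/} slots, non-geometric {\em off\/} periods or an
arbitrary server capacity makes even the mean \#P-hard to compute to a
prescribed number of digits.

Section \ref{sec:model} sets out the model and earlier work. Section
\ref{sec:solve} derives the solution, its cost and its finite buffer
version. Section \ref{sec:hard} proves the hardness result. Section
\ref{sec:test} checks the solution on systems which can be solved by hand.

\section{A queuing model with many sources}
\label{sec:model}

Each source runs through iid cycles. A cycle is one {\em off\/} slot
followed by $L\geq0$ {\em on\/} slots, which bring integer amounts of work
$y_1,\dots,y_L\geq1$. The law of $(L;y_1,\dots,y_L)$ depends on the source
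$k$. It is assumed that $p_k=\Prob{L=0}>0$, that
$\E{y_1+\dots+y_L}<\infty$, and that the rates
$\rho_k=\E{y_1+\dots+y_L}/(1+\E{L})$ satisfy $\rho=\sum_k\rho_k<1$. If
$Y_t$ is the total work arriving in slot $t$, the queue obeys
\begin{equation}
Q_{t+1}=[Q_t+Y_t-1]^+ .
\label{eqn:queue}
\end{equation}

Put $Z_i=y_1+\dots+y_i-i$, with $Z_0=0$. Source $k$ is described by
\begin{equation*}
F_k(w,z)=\E{w^Lz^{Z_L}},\qquad H_k(w,z)=\E{\sum_{i=0}^Lw^iz^{Z_i}}.
\end{equation*}
Since $Z_i\geq0$ and $\E{L}<\infty$, these are power series which converge
absolutely for $|w|,|z|\leq1$. Also $F_k(0,z)=p_k$ and $H_k(0,z)=1$.

Two families will be used when operations are counted. A {\em batch
source\/} is the source of \cite{clegg}. It has $\Prob{L=i}=f_i$ and,
independently of $L$, iid batches with generating function $g(z)$. Thus
\begin{equation}
F=\sum_if_i\left(\frac{wg(z)}{z}\right)^i,\qquad
H=\sum_i\Prob{L\geq i}\left(\frac{wg(z)}{z}\right)^i.
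\label{eqn:batch}
\end{equation}
A {\em Markov source\/} is an irreducible finite chain with one {\em off\/}
state. For $y=1,\dots,m$, a row vector $\bal_y$ and a matrix $\bT_y$ list
the probabilities of entering each {\em on\/} state with a batch of size
$y$, from the {\em off\/} state and from the {\em on\/} states
respectively. A column vector $\mathbf{d}$ lists the probabilities of
returning to the {\em off\/} state. With $\bal(z)=\sum_y\bal_yz^{y-1}$ and
$\bT(z)=\sum_y\bT_yz^{y-1}$,
\begin{equation}
\begin{aligned}
F_k&=p_k+w\bal(z)[\ident-w\bT(z)]^{-1}\mathbf{d},\\
H_k&=1+w\bal(z)[\ident-w\bT(z)]^{-1}\mathbf{1}.
\end{aligned}
\label{eqn:markov}
\end{equation}

\subsection{Related work}

Closed forms for the mean in such multiplexers go back to Viterbi
\cite{viterbi} and Neuts \cite{neuts}. Dupuis and Hajek \cite{dupuis}
extended them to regenerative sources, essentially the class used here.
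Takine treated heterogeneous Markov sources \cite{takine03} and, recently,
mean waiting times under priorities \cite{takine26}.

For the distribution there are two established approaches. The first forms
the Kronecker product of the source matrices and applies matrix-analytic or
spectral methods \cite{li,steyaert}. With $K$ different sources of $n+1$
states each, there are $(n+1)^K$ phases or products of eigenvalues. The
second uses the formula of Bene\v{s} \cite{benes,norros} or ballot theorems
\cite{he}. In the notation of the next subsection it gives
\begin{equation*}
\Prob{Q\geq q}=(1-\rho)\sum_{t=0}^\infty\Prob{S_t=q}.
\end{equation*}
Each term is a convolution over the sources and is easy to find. But
truncating the sum gives only an approximation, and many terms are needed
when the load is high or the periods are long. For the M/D/1 queue, the
analogous infinite series has a finite counterpart due to Erlang
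\cite{erlang}. Theorem \ref{thm:main} supplies a finite counterpart for the
present model. I know of no earlier exact method for this model whose cost
is polynomial in $K$.

The regeneration argument below is classical \cite{asmussen}, and splitting
off the dominant eigenvalue of each source is familiar from the spectral
approach. The new step is to make the split at $z=0$. There the remainders
vanish to such high order that only finitely many of their products affect
any given probability. The link between finite and infinite buffers used
in section \ref{sec:finite} is due, for Markov input, to Ishizaki and
Takine \cite{ishizaki}.

\subsection{Basic properties of the system}

Call slot $t$ {\em idle\/} if $Q_t+Y_t=0$. In such a slot every source
begins a new cycle, so the system regenerates. Let slot $0$ be idle and put
$S_t=Y_1+\dots+Y_t-t$. This process moves down only by one unit, and only
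when all sources are {\em off}. The $i$th idle slot after $0$ is the time
$\tau_i$ at which $S_t$ first equals $-i$. By the renewal reward theorem
$S_t/t\to\rho-1$ almost surely, so $\tau_i$ is finite and
$\tau_i/i\to1/(1-\rho)$. As $\tau_i$ is a sum of $i$ independent copies of
$\tau=\tau_1$, it follows that $\E{\tau}=1/(1-\rho)$.

Define
\begin{equation*}
G(\theta)=\E{\theta^\tau},\qquad
W(\theta,z)=\E{\sum_{t=0}^{\tau-1}\theta^tz^{S_t}}.
\end{equation*}
Since $Q_{t+1}=S_t\geq0$ for $0\leq t<\tau$, these series converge
absolutely for $|\theta|,|z|\leq1$. Since $\Prob{\tau=1}>0$, the limit
theorem for regenerative processes shows that the equilibrium queue length
$Q$ exists and that
\begin{equation}
\E{z^Q}=(1-\rho)W(1,z).
\label{eqn:regen}
\end{equation}

Let $\phi_{k,t}(z)$ be the generating function of the work brought by
source $k$ in slots $1,\dots,t$. Conditioning on its first cycle gives
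\begin{equation}
\sum_{t=0}^\infty s^t\phi_{k,t}(z)=\frac{H_k(sz,z)}{1-sF_k(sz,z)},
\qquad |s|<1,\ |z|\leq1.
\label{eqn:phi}
\end{equation}
By independence $\E{z^{S_t}}=z^{-t}\prod_k\phi_{k,t}(z)$. The times
$\tau_i\leq t<\tau_{i+1}$, where $\tau_0=0$, contribute
$(G(\theta)/z)^iW(\theta,z)$ to $\sum_t\theta^t\E{z^{S_t}}$. Summing over
$i$, and noting that $G(\theta)\leq\theta$, gives
\begin{equation}
\frac{W(\theta,z)}{z-G(\theta)}
=\sum_{t=0}^\infty\frac{\theta^t}{z^{t+1}}\prod_{k=1}^K\phi_{k,t}(z),
\qquad 0\leq\theta<z\leq1.
\label{eqn:factor}
\end{equation}
Probabilities are read off near $z=0$ with $\theta=1$, where this series
diverges. The task is to continue it to that region.

\subsection{Notation}

The solution is written in terms of the following quantities.
\begin{itemize}
\item $\omega_k(z)$ --- the power series with $\omega_k(0)=0$ and
$\omega_kF_k(\omega_k,z)=z$. By Lagrange inversion,
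\begin{equation}
\omega_k(z)=\sum_{i\geq1}\frac{z^i}{i}\,[w^{i-1}]F_k(w,z)^{-i},
\label{eqn:lagrange}
\end{equation}
where $[w^i]$ extracts the coefficient of $w^i$.
\item $\nu_k(z)$ --- the series $F_k(\omega_k,z)$, which has
$\nu_k(0)=p_k$.
\item $c_k(z)$ --- the value of $F_kH_k/(F_k+w\,\partial F_k/\partial w)$
at $w=\omega_k(z)$, which has $c_k(0)=1$.
\item $p,\nu,c$ --- the products of the $p_k,\nu_k,c_k$ over all sources.
\item $p_{-k},\nu_{-k},c_{-k}$ --- the same products with source $k$ left
out.
\item $\Delta_t(z)$ --- the series
\begin{equation}
\Delta_t=\prod_{k=1}^K\phi_{k,t}
-\sum_{k=1}^Kc_{-k}\,\nu_{-k}^t\,\phi_{k,t}+(K-1)\,c\,\nu^t .
\label{eqn:delta}
\end{equation}
\end{itemize}

\section{Solving the queuing model}
\label{sec:solve}

\subsection{Splitting a single source}

Put $r=\frac12\min_kp_k$ and let $|z|<r^2/2$. For $|w|\leq r$ the
definitions give $|F_k-p_k|\leq r$, so $|F_k|\geq r$. They also give
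$|H_k|\leq1/(1-r)\leq2$. Hence $wF_k(w,z)$ has exactly one zero in $|w|<r$
and has modulus at least $r^2$ on $|w|=r$. By Rouch\'e's theorem,
$z-wF_k(w,z)$ has exactly one zero in $|w|<r$, counted with multiplicity.
This zero is simple and so is analytic in $z$. It is $\omega_k(z)$.
Therefore $\nu_k$ and $c_k$ are analytic for $|z|<r^2/2$. Moreover
$|\nu_k|\leq1$, because $\nu_k$ is a value of $F_k$.

For $z\neq0$, setting $w=sz$ in \eqref{eqn:phi} shows that
$z^{-t-1}\phi_{k,t}$ is the coefficient of $w^t$ in $H_k/(z-wF_k)$.
Consider
\begin{equation*}
e_{k,t}(z)=\frac{z^{t+1}}{2\pi\mathrm{i}}\oint_{|w|=r}
\frac{H_k(w,z)}{z-wF_k(w,z)}\,\frac{dw}{w^{t+1}}.
\end{equation*}
The pole at $0$ contributes $\phi_{k,t}$. Since $z/\omega_k=\nu_k$, the
pole at $\omega_k$ contributes $-c_k\nu_k^t$. On the contour
$|z-wF_k|\geq r^2/2$. Therefore, for all $t\geq0$,
\begin{equation}
\phi_{k,t}=c_k\nu_k^t+e_{k,t},\qquad
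|e_{k,t}(z)|\leq4|z|^{t+1}r^{-t-2}.
\label{eqn:split}
\end{equation}
In particular $|e_{k,t}|\leq2$ and $|c_k\nu_k^t|\leq3$.

\subsection{Queuing results}

Expand the product $\prod_k(c_k\nu_k^t+e_{k,t})$. The terms with at most
one factor $e_{k,t}$ add up to
\begin{equation*}
c\nu^t+\sum_kc_{-k}\nu_{-k}^t(\phi_{k,t}-c_k\nu_k^t)
=\sum_kc_{-k}\nu_{-k}^t\phi_{k,t}-(K-1)c\nu^t.
\end{equation*}
So $\Delta_t$ is exactly the sum of the terms with two or more such
factors. There are fewer than $2^K$ of these, and \eqref{eqn:split} gives
\begin{equation}
\left|\frac{\Delta_t(z)}{z^{t+1}}\right|
\leq\frac{16\cdot6^K}{r^2}\left(\frac{|z|}{r^2}\right)^{t+1}.
\label{eqn:small}
\end{equation}
Thus $z^{-t-1}\Delta_t$ is analytic and vanishes to order at least $t+1$ at
the origin. The size of the constant will play no part in any computation.

Fix a real $z\in(0,r^2/2)$ and let $0\leq\theta<z$. Substitute
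\eqref{eqn:delta} into \eqref{eqn:factor}, and sum the terms for source $k$
by \eqref{eqn:phi} with $s=\theta\nu_{-k}/z$. The result is
\begin{align}
\frac{W(\theta,z)}{z-G(\theta)}={}&\sum_{k=1}^K
\frac{c_{-k}H_k(\theta\nu_{-k},z)}{z-\theta\nu_{-k}F_k(\theta\nu_{-k},z)}
\nonumber\\
&-\frac{(K-1)c}{z-\theta\nu}
+\sum_{t=0}^\infty\frac{\theta^t\Delta_t}{z^{t+1}}.
\label{eqn:theta}
\end{align}
As functions of $\theta$, the numerators and denominators of the first
$K+2$ fractions are analytic in the unit disc and continuous on its
closure, because $|\nu_{-k}|\leq1$. By \eqref{eqn:small} the final series
is analytic for $|\theta|<2$. After the denominators are cleared, the
identity theorem therefore extends \eqref{eqn:theta} from
$0\leq\theta<z$ to the whole disc, and continuity extends it to $\theta=1$.

At $\theta=1$ the denominators are analytic near $z=0$, where they take the
values $-1$, $-p_{-k}F_k(p_{-k},0)\leq-p$ and $-p$. They are thus non-zero
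for small $z$. So \eqref{eqn:theta} holds with $\theta=1$ for all small
$z>0$, and hence as an identity of power series in $z$. Changing sign and
using \eqref{eqn:regen} proves the main result.

\begin{theorem}
\label{thm:main}
For any $K$ independent sources satisfying the assumptions of section
\ref{sec:model}, and for $z$ near zero,
\begin{equation}
\frac{\E{z^Q}}{(1-\rho)(1-z)}=
\sum_{k=1}^K\frac{c_{-k}H_k(\nu_{-k},z)}{\nu_{-k}F_k(\nu_{-k},z)-z}
-\frac{(K-1)c}{\nu-z}-\sum_{t=0}^\infty\frac{\Delta_t}{z^{t+1}}.
\label{eqn:main}
\end{equation}
The coefficient of $z^q$ on the left is $\Prob{Q\leq q}/(1-\rho)$. In the
last sum, only the terms with $t<q$ contribute to this coefficient.
\end{theorem}

When $K=1$ the empty products equal one and every $\Delta_t$ vanishes. Then
\eqref{eqn:main} reads $\E{z^Q}=(1-\rho)(1-z)H_1(1,z)/(F_1(1,z)-z)$. With
\eqref{eqn:batch} this is the generating function of \cite{clegg}. For
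general $K$, putting $z=0$ gives the closed form
\begin{equation*}
\Prob{Q=0}=(1-\rho)\left[\sum_{k=1}^K
\frac{H_k(p_{-k},0)}{p_{-k}F_k(p_{-k},0)}-\frac{K-1}{p}\right].
\end{equation*}
No moment beyond the first has been used. The theorem therefore covers
superpositions of heavy-tailed sources, for which $\E{Q}$ may be infinite.

\subsection{Computing the queue distribution function}

Fix $q\geq1$. To find $\Prob{Q=0},\dots,\Prob{Q=q}$ it is enough to know
$\Delta_t$ for $t<q$, and to work with all series modulo $z^{2q+1}$. Apart
from shifts by powers of $z$, every division is by a series with non-zero
constant term. Write $\tilde O$ for a bound which ignores powers of
$\log(2q)$. Multiplying or dividing truncated series takes $\tilde O(q)$
arithmetic operations in one variable, and $\tilde O(q^2)$ in two variables
of degrees $O(q)$ \cite{gathen}.

Consider first batch sources with $L\leq n$. By Horner's rule in
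\eqref{eqn:batch}, substituting a series for $w$ in $F_k$,
$\partial F_k/\partial w$ or $H_k$ costs $\tilde O(nq)$. The calculation
has four stages.
\begin{enumerate}
\item Find $\omega_k$ by Newton iteration for power series. This applies
because $wF_k-z$ has $w$-derivative $p_k\neq0$ at the origin, and it is
exact to the required order after $O(\log(2q))$ steps. Then find $\nu_k$,
$c_k$ and their products. The total cost is $\tilde O(Knq)$.
\item Form the first $K+1$ terms on the right of \eqref{eqn:main}. This
also costs $\tilde O(Knq)$.
\item For each source find the powers $g(z)^i$ for $i<q$. One division in
\eqref{eqn:phi}, modulo $s^q$, then gives $\phi_{k,t}$ for all $t<q$. The
total cost is $\tilde O(Kq^2)$.
\item Form $\Delta_0,\dots,\Delta_{q-1}$ in turn from \eqref{eqn:delta}.
Each needs $O(K)$ multiplications, so the total cost is $\tilde O(Kq^2)$.
\end{enumerate}

Now consider Markov sources with rational parameters, where the lengths of
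the numbers must also be controlled. Three operations are needed on
truncated rational series in at most two variables. They are a sum of
polynomially many series, a product of polynomially many series, and the
inverse of a matrix of series with invertible constant term (which includes
scalar division). The first two take polynomial time, since after clearing
denominators the coefficients of every partial sum or product have
polynomial length. The third is a non-singular rational linear system of
polynomial size for the unknown coefficients, so it too takes polynomial
time.

Use \eqref{eqn:markov} to evaluate $F_k$ and $H_k$, and
\eqref{eqn:lagrange} in place of Newton iteration. Every series substituted
for $w$ has a constant term $w_0\in[0,1]$. The matrix $\ident-w_0\bT(0)$ is
invertible, because $0\leq w_0\bT(0)\leq\bT(1)$ and $\bT(1)$ has spectral
radius below one by irreducibility. The whole calculation now consists of
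polynomially many of the three operations, nested to a depth which does not
depend on the input. It therefore takes polynomial time. The rate $\rho$ is
obtained from the stationary vectors of the separate sources. This
establishes the following.

\begin{theorem}
\label{thm:cost}
Under the assumptions of section \ref{sec:model}, and for $q\geq1$, the
numbers $\Prob{Q=0},\dots,\Prob{Q=q}$ can be computed exactly as follows.
\begin{itemize}
\item[(a)] For batch sources with on periods of at most $n$ slots, given
their length and batch probabilities and their mean batch sizes,
$\tilde O(Kq(n+q))$ arithmetic operations suffice.
\item[(b)] For Markov sources with rational parameters the probabilities
are rational. A deterministic algorithm finds them with a number of bit
operations polynomial in $q$ and the total length of the source
descriptions.
\end{itemize}
\end{theorem}

Part (b) involves no rounding, so it avoids the loss of accuracy at large
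queue lengths reported in \cite{clegg}. The dependence on $q$ cannot be
reduced to a power of $\log q$. If two units arrive with probability $1/3$
in each slot independently, and none otherwise, then
$\Prob{Q=q}=2^{-q-1}$, whose denominator has more than $q$ binary digits.

\subsection{A related model --- the finite buffer}
\label{sec:finite}

Suppose that at most $B\geq1$ units can be held, so that
$Q^B_{t+1}=\min(B,[Q^B_t+Y_t-1]^+)$. For the infinite buffer in equilibrium
put
\begin{equation*}
\sigma=\Prob{Y_t=0}=\prod_k\frac1{H_k(1,1)},\qquad
\sigma_B=\Prob{Q_{t+1}<B,\ Y_t=0}.
\end{equation*}
To find $\sigma_B$, restrict the sum defining $W$ to slots with $Y_t=0$,
and restrict $\phi_{k,t}$ to the event that source $k$ is {\em off\/} in
slot $t$. Then \eqref{eqn:factor} is unchanged and \eqref{eqn:phi} holds
with numerator $1$. The proof of Theorem \ref{thm:main} goes through as
written. Hence $\sigma_B/(1-\rho)$ is the coefficient of $z^{B-1}$ on the
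right of \eqref{eqn:main} when every $H_k$ is replaced by $1$, including in
$c_k$ and $\phi_{k,t}$.

The relation of \cite{ishizaki} can now be recovered for the present
sources. Start both systems with an idle slot, and keep only the slots
which end with a queue below $B$. The systems agree until the queue reaches
$B$ or more. In either system, the next slot kept has no arrivals, is not
idle and ends with queue $B-1$. All sources start afresh in that slot.
Therefore the two sequences of kept slots have the same law.

It follows that equilibrium probabilities of events confined to kept slots
are larger in the finite system by a common factor $\kappa$, the ratio of
the mean times between idle slots. In the finite system every slot without
arrivals is kept, so $\sigma=\kappa\sigma_B$. Idle slots are also kept, so
that system serves work at rate $1-\kappa(1-\rho)$. Subtracting this from
$\rho$ gives the rate of loss, and so the next result.

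\begin{theorem}
Under the assumptions of section \ref{sec:model}, with $\rho>0$, the
fraction of work lost from a buffer of size $B$ is
$(1-\rho)(\sigma-\sigma_B)/(\rho\sigma_B)$, and
$\Prob{Q^B=i}=(\sigma/\sigma_B)\Prob{Q=i}$ for $i<B$. For the sources of
Theorem \ref{thm:cost} these quantities can be computed exactly within the
bounds given there, with $q=B$.
\end{theorem}

\section{Limits of the solution}
\label{sec:hard}

This section shows that slightly more general queues can encode a hard
counting problem. For integers $v_1,\dots,v_K$ and a set
$x\subseteq\{1,\dots,K\}$ write $v(x)=\sum_{k\in x}v_k$. For
$2\leq j\leq K$ put
\begin{equation*}
\Gamma=\sum_{|x|=j}[v(x)]^+.
\end{equation*}
Counting the subsets of given binary integers $u_1,\dots,u_K$ with a given
sum $T$ is \#P-complete (see, for example, \cite{faliszewski}). Let
$\Gamma_T$ be the value of $\Gamma$ for $v_k=ju_k-T$. Then
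$\Gamma_{T-1}-2\Gamma_T+\Gamma_{T+1}$ is $j$ times the number of solutions
of size $j$. Solutions of size below two can be counted directly, so
computing $\Gamma$ is \#P-hard.

\subsection{A queue which encodes $\Gamma$}

Let $D\geq3$ be an absolute integer constant, to be chosen later, and put
\begin{gather*}
N=2^K\Bigl(1+\sum_k|v_k|\Bigr),\qquad \eta=N^{-D},\qquad \eps=\eta^2,\\
\delta=\eps^{2j+2},\qquad a_k=1/j+\eta v_k .
\end{gather*}
These numbers have polynomial length, and $0<a_k\leq2/3$. Write $O^*(\xi)$
for a quantity of modulus at most $\xi$ times a fixed power of $N$, where
the exponent depends neither on the instance nor on $D$.

Take $K$ independent two-state sources, each switching on with probability
$\eps\delta$ and off with probability $\delta$. In each {\em on\/} slot,
source $k$ brings an iid amount of work in $[0,1]$ with mean $a_k$. For the
moment this amount need not be an integer. The queue obeys
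\eqref{eqn:queue}.

Let $X_t$ be the set of sources which are {\em on}. Its equilibrium law is
$\pi(x)=\eps^{|x|}(1+\eps)^{-K}$. The arrival rate in state $x$ is
$a(x)=|x|/j+\eta v(x)$, which is at most $1-1/(2j)$ when $|x|<j$. The load
is at most $K\eps<1/2$. The stationary queue is thus the supremum of
partial sums of bounded increments with negative mean, driven by a finite
ergodic chain. By Chernoff's bound all its moments are finite.

Work in equilibrium. Let $U_t=[1-Q_t-Y_t]^+$ be the unused capacity, and
define
\begin{align*}
m(x)&=\delta\,\E{Q_{t+1};X_t=x},\qquad M=\sum_xm(x)=\delta\,\E{Q},\\
d(x)&=\pi(x)(a(x)-1)+\E{U_t;X_t=x}.
\end{align*}
If $P$ is the transition matrix of $X_t$, the identity
$Q_{t+1}=Q_t+Y_t-1+U_t$ gives $m(x)-\sum_ym(y)P(y,x)=\delta d(x)$. Up to
errors $O^*(\eps\delta)$, the entry $P(x,x)$ is $1-|x|\delta$, the entry
$P(x,x\setminus\{k\})$ is $\delta$ for $k\in x$, and all other entries are
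zero. Hence
\begin{equation}
|x|\,m(x)-\sum_{k\notin x}m(x\cup\{k\})=d(x)+O^*(\eps M).
\label{eqn:balance}
\end{equation}

Next $d(x)$ is bounded. A visit to $x$ has a geometric length $J$ with
$\E{J}\geq1/(K\delta)$, independent of the amounts of work drawn. If $A_t$
is the work in its first $t$ slots, the capacity unused during the visit is
at most
\begin{equation*}
\max_{0\leq t\leq J}(t-A_t)\leq[1-a(x)]^+J+\max_{0\leq t\leq J}|A_t-ta(x)|.
\end{equation*}
The work in one slot has variance at most $K$. By the inequalities of Doob
and Jensen, the last maximum therefore has mean at most $2\sqrt{K\E{J}}$.
Visits begin at rate $\pi(x)/\E{J}$, and $U_t\geq0$, so
\begin{equation}
\pi(x)(a(x)-1)\leq d(x)\leq
\pi(x)\left([a(x)-1]^++2K\sqrt\delta\right).
\label{eqn:drift}
\end{equation}

Put $R=\eps^{j+1}+\eta M$. The states fall into three groups.
\begin{itemize}
\item If $|x|>j$ then $d(x)=O^*(\eps^{j+1})$. For $i>j$, sum
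\eqref{eqn:balance} over all $x$ with $|x|\geq i$. The left side telescopes
to $i\sum_{|x|=i}m(x)$. Since $m\geq0$, this gives $m(x)=O^*(R)$ whenever
$|x|>j$.
\item If $|x|=j$ then \eqref{eqn:balance} now gives $jm(x)=d(x)+O^*(R)$.
Combine this with \eqref{eqn:drift}, $m(x)\geq0$, $\sqrt\delta=\eps^{j+1}$
and $\pi(x)=\eps^j+O^*(\eps^{j+1})$. The result is
$jm(x)=\eps^j\eta[v(x)]^++O^*(R)$.
\item For $|x|<j$, take means in $Q_{t+1}^2\leq(Q_t+Y_t-1)^2$ to get
$2\E{Q_t(1-a(X_t))}\leq K^2$. As $|Q_{t+1}-Q_t|\leq K$, it follows that
$\sum_xm(x)(1-a(x))\leq2K^2\delta$. The terms with $|x|=j$ are
$O^*(\eta M)$ and those with $|x|>j$ are $O^*(R)$. In the remaining terms
$1-a(x)\geq1/(2j)$. Hence $m(x)=O^*(R)$ whenever $|x|<j$.
\end{itemize}
Adding the three groups gives $M=O^*(\eps^j\eta)+O^*(\eta M)$. For large
enough $D$ the last term is at most $M/2$. Therefore $M=O^*(\eps^j\eta)$
and $R=O^*(\eps^j\eta^2)$, so that
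\begin{equation}
m(x)=\frac{\eps^j\eta}{j}
\left(\mathbf{1}_{\{|x|=j\}}[v(x)]^++O^*(\eta)\right).
\label{eqn:m}
\end{equation}
In particular,
\begin{equation}
\E{Q}=\frac{\eps^j\eta}{j\delta}\left(\Gamma+O^*(\eta)\right).
\label{eqn:hardmean}
\end{equation}

\subsection{Hardness results}

First let an {\em on\/} slot of source $k$ bring one unit with probability
$a_k$ and nothing otherwise. Put $h(x)=\prod_{k\in x}(1-a_k)^{-1}\leq3^K$.
Given $X_t=x$, the variable $Y_t$ is independent of $Q_t$ and is zero with
probability $1/h(x)$. Thus
\begin{equation*}
\Prob{Q=0}=\sum_xh(x)\E{U_t;X_t=x}=\Theta+\sum_xh(x)d(x),
\end{equation*}
where $\Theta=\sum_xh(x)\pi(x)(1-a(x))$. Since $h$ and $\pi$ are products,
\begin{equation*}
\Theta=\left(1-\sum_k\frac{\eps a_k}{1-a_k+\eps}\right)
\prod_k\frac{1-a_k+\eps}{(1+\eps)(1-a_k)},
\end{equation*}
which can be computed in polynomial time. For $k\in x$ the difference
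$h(x)-h(x\setminus\{k\})$ equals $a_kh(x)$. So \eqref{eqn:balance} gives
\begin{equation*}
\sum_xh(x)d(x)=\sum_xm(x)a(x)h(x)+O^*(\eps M).
\end{equation*}
When $|x|=j$, the factor $a(x)h(x)$ is $(1-1/j)^{-j}+O^*(\eta)$. By
\eqref{eqn:m},
\begin{equation}
\Prob{Q=0}=\Theta+\frac{\eps^j\eta}{j(1-1/j)^j}
\left(\Gamma+O^*(\eta)\right).
\label{eqn:hardzero}
\end{equation}

Alternatively, let an {\em on\/} slot bring three units with probability
$1/2+j\eta v_k$ and one unit otherwise, and let the server complete $2j$
units per slot. Dividing all work by $2j$ gives a queue of the kind just
analysed, so \eqref{eqn:hardmean} holds for $\E{Q}/(2j)$.

In each case, a value with error at most $\eps^j\eta^2$ determines $\Gamma$
to within $O^*(\eta)$, by \eqref{eqn:hardmean} or \eqref{eqn:hardzero}.
Choose $D$ so that this is below $1/2$. Rounding then recovers the integer
$\Gamma$. Only $O(j\log N)$ binary digits are needed, which proves the
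following.

\begin{theorem}
\label{thm:hard}
Consider $K$ independent two-state Markov on/off sources whose total rate
is below half the server capacity. Let their rational parameters be given
in binary and an integer $b$ in unary. Computing any of the following to
within $2^{-b}$ is \#P-hard under polynomial-time Turing reductions.
\begin{itemize}
\item[(a)] Either $\Prob{Q=0}$ or $\E{Q}$, when the capacity is one and
each on slot of source $k$ independently brings one unit with probability
$a_k$ and nothing otherwise.
\item[(b)] $\E{Q}$, when each source brings iid batches of one or three
units in its on slots and the capacity, an integer at most $2K$, is part of
the input.
\end{itemize}
\end{theorem}

The sources in (a) differ from batch sources only in allowing $g(0)>0$.
Their arrivals also form renewal processes. They can therefore equally be
seen as sources with one unit in every {\em on\/} slot, geometric
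{\em on\/} periods and iid non-geometric {\em off\/} periods. The sources
in (b) are batch sources and only the server has changed. Note that the
reduction uses exponentially small switching probabilities and errors. It
does not rule out useful approximations, and it says nothing about a fixed
capacity such as two.

\section{Exact tests}
\label{sec:test}

No simulation is reported here, but \eqref{eqn:main} can be compared by
hand with two known answers. First let each source bring iid work in every
slot, with generating function $A_k(z)$. Then $\phi_{k,t}=A_k^t$,
$\nu_k=A_k$, $c_k=1$ and $\Delta_t=0$. With $A=\prod_kA_k$, the right side
of \eqref{eqn:main} is $K/(A-z)-(K-1)/(A-z)$. This gives the classical
$\E{z^Q}=(1-\rho)(1-z)/(A(z)-z)$.

In the second test all three parts of the formula are non-zero. Take two
batch sources with $f_0=f_1=1/2$ and $g(z)=z$, so that $\rho=2/3$. A queue
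forms only when both are {\em on}, and it clears in the next slot. Hence
$\Prob{Q=0}=8/9$ and $\Prob{Q=1}=1/9$, and the left side of
\eqref{eqn:main} is $8/3+3z+3z^2+\cdots$. Up to order $z^2$,
\begin{equation*}
\nu_k=\tfrac12+z-2z^2,\quad c_k=1-z+8z^2,\quad
\Delta_0/z=z-16z^2,\quad \Delta_1/z^2=z^2 .
\end{equation*}
To the same order the right side is
\begin{equation*}
\left(\tfrac{20}{3}-4z+72z^2\right)-\left(4-8z+84z^2\right)
-\left(z-15z^2\right)=\tfrac83+3z+3z^2,
\end{equation*}
as required.

\section{Conclusions}

The single-source solution of \cite{clegg} extends to any number of
independent heterogeneous sources sharing a stable unit-rate server,
provided that {\em off\/} periods are geometric and {\em on\/} slots are
never empty. Every queue length probability then has a finite expression.
For rational Markov sources, these probabilities and the finite buffer loss
can be found exactly in time polynomial in the input length and the queue
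level. Dropping either condition on the sources, or allowing an arbitrary
capacity, makes high-precision computation of the mean \#P-hard. The case
of a fixed capacity greater than one is not settled here.

\end{document}
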